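\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\prob}{\mathbf{Pr}}
\newcommand{\esp}{\mathbf{E}}
\newcommand{\In}{\mathit{In}}
\newcommand{\Out}{\mathit{Out}}
\newcommand{\net}{\mathcal N}
\newcommand{\st}[1]{\mathsf{#1}}
\newcommand{\lead}[1]{\smallskip\noindent{\bf #1}}

\begin{document}

\title{Stability Regions of FIFO Networks Realise\\ All Effectively Open Subsets of a Cube}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A probabilistic open channel system with one control state and constant weights is a Markovian multiclass FIFO queueing network. We ask for which arrival rates its Markov chain is decisive, and for which it is divergent. For every effectively open set $U\subseteq[1,2]^d$ we build one network with rational data, in which $d$ arrival rates range over $[1,2]$, all other parameters are fixed, and every station is underloaded. Its chain is positive recurrent when the vector of rates lies in $U$ and transient otherwise. In the first case it is decisive. In the second case, for rational rates, it is divergent w.r.t.\ every finite target. For fluid stability, the effectively open sets are exactly the regions that occur. It follows that the critical arrival rate of one class in a fixed network can be an uncomputable real, and that the unstable rates can form a Cantor set or the Mandelbrot set. It also follows that the probability of emptying a fixed network cannot be approximated, even when the only input is one rational arrival rate.
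\end{abstract}

\section{Introduction}

\lead{Open channel systems.}
Finkel, Haddad and Ye~\cite{FHY} introduced \emph{probabilistic open channel systems} (pOCS) as a model of networks exposed to congestion. Clients arrive from outside, travel through FIFO channels and eventually leave. The simplest such systems have one control state and constant weights. They are the multiclass FIFO networks of queueing theory, with Poisson arrivals, exponential services and Markovian routing.

\lead{Decisiveness, divergence and stability.}
Two properties of an infinite Markov chain give generic algorithms for computing reachability probabilities to any precision (the CRP problem). \emph{Decisiveness}~\cite{AHM} is close to recurrence; see~\cite{FHYdec,BBH,FFY} for recent work. \emph{Divergence}~\cite{FHY} is close to transience. In~\cite{FHY}, a pOCS is shown to be divergent for finite targets when its arrival weights grow polynomially with the population and its other weights are constant. That paper also asks when the two properties are complementary.

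With constant arrival rates, one expects decisiveness under light traffic and divergence under heavy traffic. The question is where the frontier lies, that is, what the \emph{stability region} of the network is. If the classes of each station share one service rate, the network is stable exactly when all loads are below~$1$~\cite{Kelly}. For single-class networks, Popov~\cite{Popov} has recently classified the boundary as well.

\lead{Two limits of the earlier results.}
General networks behave differently. An underloaded FIFO network can be unstable~\cite{Bramson94,Seidman}, faster service can destabilise it~\cite{BramsonQuick}, and under priorities the stability region can be non-convex and non-monotone~\cite{Dumas}. These are individual examples. They do not say which regions are possible.

On the algorithmic side, Gamarnik~\cite{Gamarnik} proved stability undecidable for generalised priority policies and conjectured the same for FIFO. Gamarnik and Katz~\cite{GK} treated deterministic priority networks that allow finite buffers and zero service times. But undecidability concerns a yes/no question about a varying network. It leaves room for every single network to have a simple region, and for thresholds and probabilities to be numerically computable.

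\lead{Contributions.}
\begin{itemize}
\item We prove a universality theorem. Let $d$ arrival rates range over $[1,2]$, the other parameters being fixed. Every effectively open subset of $[1,2]^d$ is the \emph{exact} stability region of an underloaded FIFO network with rational data. The network is transient at every other point of the cube, boundary points included.
\item For these networks, with rational rates, a non-empty initial configuration and the empty configuration as target, exactly one of decisiveness and divergence holds. The frontier between them is the prescribed one.
\item For fluid stability we prove the converse, so the regions are exactly the effectively open sets.
\item We obtain a fixed network that is stable if and only if one arrival rate $\lambda\in[1,2]$ is below an uncomputable real. For this network the CRP problem is unsolvable, even with precision $\frac12$. The undecidability conjectured in~\cite{Gamarnik} is a further consequence.
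\end{itemize}

\lead{Techniques.}
We do not simulate a machine. A line of FIFO queues with feedback sorts the clients in time according to their numbers of visits. In bounded fluid time, it thus evaluates a polynomial at all positive integer points. We attach this line to an oscillator of gain exactly~$1$, which a positive value damps. If no value is positive, rectified random noise drives the oscillator to infinity.

Several ingredients are borrowed. Encoding a polynomial by a probabilistic automaton is a known idea~\cite{BHH}. Blocking one flow by a burst of another is the mechanism of~\cite{RS,Bramson94}. Shapers and burst bounds come from network calculus~\cite{Cruz}. The passage from fluid stability to positive recurrence follows~\cite{RS,Dai}.

\lead{Organisation.}
Section~\ref{sec:networks} states the results and introduces fluid solutions. Sections~\ref{sec:tester} and~\ref{sec:ring} build the network and describe its fluid behaviour. Section~\ref{sec:chain} studies its Markov chain, and Section~\ref{sec:conclusion} concludes. Three general estimates are proved in the Appendix.

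\section{Stability of FIFO networks}
\label{sec:networks}

\subsection{FIFO networks: definitions and main result}

\begin{definition}[FIFO network]
A \emph{network} has finitely many \emph{stations} and \emph{classes}. A class $k$ belongs to one station, and has a mean service time $m_k>0$ and an external arrival rate $\alpha_k\geq0$. The \emph{routing matrix} $P$ is substochastic, with spectral radius less than~$1$.

External arrivals are Poisson, service times are exponential, and each station serves its clients one at a time in order of arrival. A served client of class $k$ joins class $l$ with probability $P_{kl}$, and leaves with the remaining probability. All these choices are independent.
\end{definition}

\lead{Notations.}
The \emph{nominal rates} $\nu_k$ solve $\nu=\alpha+P^{T}\nu$. The \emph{load} of class $k$ is $m_k\nu_k$, and the load of a station is the sum over its classes. A configuration $z$ consists of one word of classes per station, $|z|$ is its number of clients, and $\emptyset$ is the empty configuration. The Markov chain of the network records the configuration after each event. The total event rate lies between two positive constants, so we may measure time continuously or in steps. We write $\prob_z(\mathbf FA)$ for the probability of reaching $A$ from $z$.

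\lead{The associated pOCS.}
In~\cite{FHY}, all clients first cross an input channel. Take one control state, the input channel and one channel per station. Give weight $\sum_k\alpha_k$ to an arrival, and weight $2\alpha_k$ to the move from the input channel to class $k$. Give weight $P_{kl}/m_k$ to the move from $k$ to $l$, and weight $(1-\sum_lP_{kl})/m_k$ to a departure from $k$. Moves of weight zero are omitted. We call this the \emph{associated pOCS}.

\begin{definition}[\cite{AHM,FHY}]
A Markov chain is \emph{decisive} w.r.t.\ $s_0$ and $A$ if, from $s_0$, it almost surely reaches $A$ or a state that cannot reach $A$. It is \emph{divergent} w.r.t.\ $s_0$ and $A$ if there are computable functions $f_0,f_1\geq0$ on states such that, for all $0<\theta<1$:
\begin{itemize}
\item $\prob_{s_0}(\mathbf F\{f_0\leq\theta\})\leq\theta$, and $\prob_s(\mathbf FA)\leq f_1(s)$ for all $s$;
\item only finitely many states reachable from $s_0$ have both $f_0\geq\theta$ and $f_1\geq\theta$.
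\end{itemize}
The \emph{CRP problem} asks for an interval of length at most a given $\theta$ that contains $\prob_{s_0}(\mathbf FA)$.
\end{definition}

A set $U\subseteq[1,2]^d$ is \emph{effectively open} if it is the intersection of the cube with a recursively enumerable union of rational open balls. Let $\net$ be a network with distinguished classes $1,\dots,d$. For $\lambda\in[1,2]^d$, the network $\net_\lambda$ is obtained by setting $\alpha_i=\lambda_i$ for $i\leq d$. Fluid stability is defined in Section~\ref{sec:fluid}.

\begin{theorem}
\label{thm:main}
Let $U\subseteq[1,2]^d$ be effectively open. There is a network $\net$ with rational data such that, for every real $\lambda\in[1,2]^d$, all stations of $\net_\lambda$ have load less than $1$ and the following hold.
\begin{enumerate}
\item If $\lambda\in U$, then $\net_\lambda$ is fluid stable. Its chain reaches $\emptyset$ almost surely from every configuration, and $\emptyset$ is positive recurrent. For every $s_0$, the chain is decisive w.r.t.\ $s_0$ and any target, and is not divergent w.r.t.\ $s_0$ and $\{\emptyset\}$.
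\item If $\lambda\notin U$, then $\net_\lambda$ is not fluid stable and its chain is transient. For every $s_0\neq\emptyset$, the chain is not decisive w.r.t.\ $s_0$ and $\{\emptyset\}$. If $\lambda$ is rational, it is divergent w.r.t.\ every $s_0$ and every finite target.
\item For every $\theta>0$ there is a configuration $z$ such that $\prob_z(\mathbf F\{\emptyset\})\leq\theta$ for all $\lambda\notin U$.
\end{enumerate}
The statements about the chain also hold for the associated pOCS.
\end{theorem}

The proof occupies Sections~\ref{sec:tester}--\ref{sec:chain}. We call a network \emph{stable} when $\emptyset$ is positive recurrent.

\begin{corollary}
There are a fixed network with rational data, a fixed configuration $z$ and an uncomputable real $\omega\in(1,2)$ such that, for $\lambda\in[1,2]$, $\net_\lambda$ is stable if and only if $\lambda<\omega$. Given a rational $\lambda$, no algorithm solves the CRP problem for $z$, $\{\emptyset\}$ and precision $\frac12$. Stability is undecidable, and so are decisiveness and divergence w.r.t.\ $z$ and $\{\emptyset\}$. The same holds for the associated pOCS.
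\end{corollary}
\begin{proof}
Let $\omega$ be an uncomputable limit of a computable increasing sequence of rationals. Then $U=[1,\omega)$ is effectively open, and membership of rationals in $U$ is undecidable. Take $z$ from item~3 with $\theta=\frac14$. An answer to the CRP problem contains $1$ if and only if $\lambda\in U$. The other claims follow from items~1 and~2.
\end{proof}

\lead{Illustration.}
The complement of the Smith--Volterra--Cantor set is effectively open. So a stability region can have infinitely many components and a boundary of positive measure. The complement of the Mandelbrot set is effectively open too. So, with $d=2$, some network is transient exactly on an affine copy of that set.

\subsection{Fluid solutions}
\label{sec:fluid}

Let $\In_k(t)$ and $\Out_k(t)$ count the clients that have entered and left class $k$ by time $t$. Initial clients are regarded as having entered at times $t\leq0$, in their order in the queue. Put $Z_k=\In_k-\Out_k$ and $|Z|=\sum_kZ_k$. For a station $j$, let $\In^j,\Out^j,Z^j$ be the vectors indexed by its classes. The \emph{work} of such a vector $v$ is $\sum_km_kv_k$. The \emph{workload} $W_j$ is the work of $Z^j$.

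\begin{definition}
A \emph{$\xi$-solution} on $[0,T]$ is a family of nondecreasing functions $\In_k$ on $(-\infty,T]$, null near $-\infty$, and $\Out_k$ on $[0,T]$, null at $0$, such that for $0\leq s\leq t\leq T$:
\begin{description}
\item[(F1)] $\Out^j(t)=\In^j(\tau)$ for some $\tau\leq t$;
\item[(F2)] $|\In_k(t)-\In_k(0)-\alpha_kt-\sum_lP_{lk}\Out_l(t)|\leq\xi$;
\item[(F3)] the work of $\Out^j(t)-\Out^j(s)$ is at most $t-s+\xi$, and is at least $t-s-\xi$ if $j$ is non-empty throughout $(s,t)$.
\end{description}
A \emph{fluid solution} is a continuous $0$-solution. The network is \emph{fluid stable} if, for some $K$, every fluid solution on $[0,K|Z(0)|]$ is empty at some time.
\end{definition}

Fluid solutions are Lipschitz for $t\geq0$. They can be shifted in time, and time and quantities can be scaled together. They satisfy $\Out^j(t+W_j(t))=\In^j(t)$: what enters $j$ at time $t$ leaves at time $t+W_j(t)$. For a part of a network, we allow other nondecreasing \emph{external inputs} in place of $\alpha_kt$ in (F2). Distances between solutions are uniform distances.

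\begin{proposition}
\label{prop:converse}
For every network $\net$ with rational data, the set of $\lambda\in[1,2]^d$ such that $\net_\lambda$ is fluid stable is effectively open.
\end{proposition}
\begin{proof}
By scaling and iteration, $\net_\lambda$ is fluid stable if and only if, for some integer $T$, no fluid solution has $|Z(0)|\leq1$ and $|Z|\geq\frac12$ on $[0,T]$. After reparametrising negative times, such solutions live on $[-1,T]$ and have a computable Lipschitz bound. Thus the pairs formed by $\lambda$ and a candidate solution range over an effectively compact space.

Every constraint is the vanishing of a computable sequence of computable functionals. For (F1), use $\min_{\tau\leq t}|\Out^j(t)-\In^j(\tau)|$ with $t$ rational. For the second part of (F3), multiply $\min_{[s,t]}W_j$ by the difference between $t-s$ and the work done. The other constraints are linear inequalities at rational times. So the set of $\lambda$ admitting such a solution is effectively compact, uniformly in $T$. The union of the complements is effectively open.
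\end{proof}

A station is \emph{plain} if it routes no client to itself. It is \emph{looping} if its classes share one mean and every served client returns to it with probability $\frac12$. All our stations are of these two kinds. The \emph{graph} of a network has an edge from $j$ to $j'\neq j$ when a client can be routed from $j$ to $j'$. The network is \emph{acyclic} if its graph is. The next three lemmas are proved in the Appendix.

\begin{lemma}[Approximation]
\label{lem:approx}
Fix a network and $T>0$, and start with at most $r$ clients, $r\geq1$. There is a random variable $\xi\geq\sqrt r$, with $\esp\xi^p\leq K_pr^{p/2}$ for all $p\geq2$, such that the random path is a $\xi$-solution on $[0,Tr]$ whenever $\xi\leq r$. For each fixed $\eta>0$, with probability $1-O(1/r)$, this path is within $\eta r$ of a fluid solution with $|Z(0)|\leq r$.
\end{lemma}

\begin{lemma}[Forgetting]
\label{lem:forget}
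Consider an acyclic network with loads less than $1$. There is $K$ such that the following holds. If each external input increases by at most $\alpha_k(t-s)+\xi$ on every interval $(s,t]$, then every $\xi$-solution satisfies $|Z(t)|\leq K(|Z(0)|+\xi)$. Moreover $|Z(t)|\leq K\xi$ for $t\geq K(|Z(0)|+\xi)$.
\end{lemma}

\begin{lemma}[Tracking]
\label{lem:track}
Assume that all stations are plain or looping and that the external inputs are Lipschitz.
\begin{enumerate}
\item An acyclic network started empty has exactly one fluid solution.
\item Consider a fluid solution on $[0,T]$ in which, at every time, some plain station lying on all cycles has workload at least $h>0$. Every $\xi$-solution with the same external inputs that is within $\xi$ of it up to time $0$ is within $K\xi$ of it up to time $T$. Here $K$ depends only on the means, the routing and an upper bound for $T/h$.
\end{enumerate}
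\end{lemma}

\subsection{Streams, shapers and gates}

This subsection concerns fluid solutions. A \emph{stream} is the flow leaving a class $k$ with $\nu_k>0$. Its \emph{speed} is $\Out_k'/\nu_k$, and its \emph{lag} is
\[
\delta(t)=\nu_k^{-1}\sum_lZ_l(t)\,(I-P)^{-1}_{lk}\geq0 .
\]
The lag measures the fluid that is in the network and has still to pass through the stream. By (F2), the speed equals $1-\delta'$. A stream is \emph{calm} while its speed is at most $1$.

Random routing splits a stream into parts with the same speed. By choosing a mean service time, we can give each part any load $c$ at the station it feeds. It then brings work at rate $c(1-\delta')$.

A stream is a \emph{pulse} of size $M$ and slope $a$ at time $t_0$ if it is calm before $t_0$ and $\delta(t)=\max(0,M-a(t-t_0))$ for $t\geq t_0$. The interval $[t_0,t_0+M/a]$ is its \emph{burst}.

\lead{Shapers.}
A \emph{shaper of slope $a$} is a station with one class, of load $1/(1+a)$. Its output lag is at least its input lag, with equality exactly when it is empty. The output lag decreases at rate at most $a$, and at rate exactly $a$ while the shaper is non-empty. If it starts empty, then
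\begin{equation}
\label{eq:shaper}
\delta_{\rm out}(t)=\sup_{s\leq t}\,\bigl(\delta_{\rm in}(s)-a(t-s)\bigr).
\end{equation}
So it turns a pulse of slope at least $a$ into a pulse of slope $a$, with the same size and time.

\lead{Gates.}
A \emph{gate} is a plain station that receives a \emph{driver} stream and a \emph{probe} stream. Driver clients leave the network after service. Probe clients go on and form the output of the gate. Suppose that a probe comes from outside at a constant rate and crosses one or more gates. If the fluid that entered at time $t$ comes out at time $t'$, then the output lag at $t'$ is $t'-t$.

\section{A network that tests membership}
\label{sec:tester}

We first describe $U$ by polynomials. A \emph{mark} is either $0$ or a pair $(i,\sigma)$ with $1\leq i\leq d$ and $\sigma\in\{1,2\}$. Put $a_0=990\cdot\frac{41}{40}$. Define a distribution $p(\lambda)$ on marks by
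\[
p_{i,\sigma}(\lambda)=\frac1{2d}\cdot\frac{\sigma\lambda_i}{\sigma\lambda_i+a_0},
\]
the remaining mass being on $0$. For a vector $x$ of positive integers, $|x|$ is the sum of its entries.

\begin{lemma}
\label{lem:poly}
There are $q\geq1$ and integer polynomials $Q_b(x_1,\dots,x_q)$, one for each mark $b$, with the following property. A point $\lambda\in[1,2]^d$ lies in $U$ if and only if $Q(\lambda,x):=\sum_bp_b(\lambda)Q_b(x)$ is positive for some $x\in\mathbb N_{>0}^q$.
\end{lemma}
\begin{proof}
Let $\mathcal V$ be the set of integer vectors $v$ such that $\{\lambda\in[1,2]^d\mid v\cdot p(\lambda)>0\}$ lies in one of the balls defining $U$. By Tarski's decision procedure, $\mathcal V$ is recursively enumerable.

These sets cover $U$. Indeed, for rational $\lambda^\circ$ and $\varepsilon$, partial fractions and $\sum_bp_b=1$ show that
\[
\varepsilon-\sum_i\frac{(\lambda_i-\lambda_i^\circ)^2}{(\lambda_i+a_0)(2\lambda_i+a_0)}
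\]
is a rational linear form in $p(\lambda)$. The sets on which such forms are positive are a basis of the topology of the cube.

By Matiyasevich's theorem~\cite{Mat}, every recursively enumerable set of integer vectors is Diophantine. So there is an integer polynomial $\Pi$ such that $v\in\mathcal V$ if and only if $\Pi(v,y)=0$ for some vector $y$ of positive integers. With $x=(x',x'',y)$, put
\[
Q_b(x)=x'_b-x''_b-|x|\,\Pi(x'-x'',y)^2 .
\]
If $\Pi(x'-x'',y)\neq0$, every $Q_b(x)$ is negative. Otherwise $Q(\lambda,x)=(x'-x'')\cdot p(\lambda)$.
\end{proof}

\begin{proposition}[Tester]
\label{prop:tester}
There is an acyclic network with rational data, fed by the classes $1,\dots,d$ and by one stream, whose loads are less than $1$ for all $\lambda\in[1,2]^d$. It has a single-class exit station $\st E$ with the following property. Suppose that the network starts empty before time $0$, and that the stream is a pulse of slope $\frac1{40}$ with burst $[0,1]$. Then $\st E$ works at full rate throughout $[0,1.01]$ if and only if $\lambda\notin U$.
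\end{proposition}
\begin{proof}
In every station of the tester, all classes have the same mean. Its inverse is the \emph{capacity} of the station. We measure flows and capacities in a unit so small that all the flows below can be obtained by random splitting. Unused clients leave the network.

The speed $r(t)$ of the stream is at most $1$ before time $0$, equals $R=\frac{41}{40}$ on $[0,1]$, and equals $1$ afterwards. To \emph{fill} a station with $cr$ is to send it a flow $cr(t)$ taken from the stream. Put
\[
u=\tfrac1{200},\qquad a=1+u,\qquad \varepsilon=\tfrac1{1000}\,500^{-q},\qquad d_j=500^j\varepsilon\quad(0\leq j\leq q).
\]

\lead{Marks.}
Class $i$ is alone in a station whose load is at most $\frac12$, so it leaves that station at rate $\lambda_i$. For $\sigma=1,2$, a station $\st G_{i,\sigma}$ of capacity $1$ is filled with $0.99r$ and receives a flow $\sigma\lambda_i/1000$ from class $i$. The latter clients carry the mark $(i,\sigma)$, and the others carry the mark $0$.

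This station is empty at time $0$. During $[0,1]$ it receives fluid at a constant rate above $1.01$, with a constant composition. Hence, on $[0,1.01]$, the merged output of these $2d$ stations has rate $2d$ and mark distribution $p(\lambda)$.

We thin this output into three \emph{branches} $0,1,2$, whose clients we call \emph{carriers}. Each branch has rate at most $\varepsilon$ at all times, and rate exactly $\varepsilon$ on $[0,1.01]$. A carrier remembers its mark and its branch.

\lead{A time window.}
Put $u_1=u$ and $u_2=u+d_0$. For $l=1,2$, branch $l$ crosses a station $\st M_l$ of capacity $1$. This station is filled with $c_lr$, where $c_lR+\varepsilon=1+u_l$, and the filling clients then leave.

The workload of $\st M_l$ at time $1$ is $u_l$. Up to time $1.01$ it then decreases at rate at most $\frac1{41}$, so it stays positive. Thus carriers leave $\st M_l$ at rate $\varepsilon/(1+u_l)$ on $[0,1+u_l]$, and at the larger rate $\varepsilon/(c_l+\varepsilon)$ on $[1+u_l,1.01]$. Branch $0$ keeps the rate $\varepsilon$. Writing $r_l(t)$ for these three rates, there are therefore rationals $\gamma_l$ such that
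\begin{equation}
\label{eq:window}
\gamma_0r_0(t)+\gamma_1r_1(t)+\gamma_2r_2(t)=\mathbf 1_{[a,a+d_0]}(t)\qquad\text{for almost all }t\in[0,1.01].
\end{equation}
The mark distribution is still $p(\lambda)$ on each branch.

\lead{The loops.}
All carriers then cross looping stations $\st H_1,\dots,\st H_q$ of capacity $2$. A non-empty $\st H_j$ loses fluid at rate $1$.

Let $\tilde r$ be the speed of a part of the stream that has crossed a shaper of slope $1/(40a)$. By~\eqref{eq:shaper}, it equals $\tilde R=1+1/(40a)$ on $[0,a]$ and $1$ afterwards. We fill $\st H_j$ with $\tilde c_j\tilde r$, where $(\tilde c_j\tilde R-1)a=3d_{j-1}$. Observe that $\tilde c_j\leq0.98$. These clients leave the network when they quit $\st H_j$.

At each service in $\st H_j$, a carrier tosses an extra fair coin. It stores the number $h_j$ of heads, truncated at some value above the degrees of all the $Q_b$. So there are finitely many classes. Write
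\[
Q_b(x)=\sum_h\beta_{b,h}\prod_j\binom{x_j}{h_j}.
\]
For a carrier served $x_j$ times in each $\st H_j$, the mean of $\beta_{b,h}$ is $2^{-|x|}Q_b(x)$. The \emph{score} of a carrier with branch $l$, mark $b$ and counts $h$ is $\zeta\gamma_l\beta_{b,h}$. Here $\zeta>0$ is a rational so small that all scores lie in $[-\frac1{100},\frac1{100}]$.

\lead{The comparison.}
The carriers next cross a plain station $\st V$ of capacity $1$, filled with $(1+u/4)r/R$. The filling clients have score $0$. A client of score $g$ leaving $\st V$ goes with probability $(1+g)/2$ to a station $\st R$ of capacity $\frac12$, and from there to $\st E$. Otherwise it goes directly to $\st E$, whose capacity is $1$.

When $r\leq1$, every station receives less than it can serve. Thus all loads are less than $1$, and the tester is empty at time $0$. During $[0,1.01]$, at most $4\varepsilon$ carrier fluid is produced. So the workload of $\st V$ is at most $u/4+4\varepsilon$ on this interval. Since $u/4>2u/41$, station $\st V$ is non-empty on $(0,1.01]$, and its output rate is exactly $1$.

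\lead{Separation of the visit vectors.}
Let $\varphi_j(t)=t+W_{\st H_j}(t)$, and define $\varphi_{\st V}$ likewise. For $t\geq0$ these maps are continuous and strictly increasing, because the input rates are bounded below.

At time $a$, station $\st H_j$ holds at least $3d_{j-1}$, so $\varphi_j(a)>a+d_{j-1}$. Hence the intervals $\varphi_j^{\,i}([a,a+d_{j-1}])$, $i\geq1$, are pairwise disjoint.

If $\st H_j$ were non-empty throughout $(0,a+d_j]$, its final content would be at most $3d_{j-1}+4\varepsilon-d_j/50<0$. It is non-empty on $(0,a+d_{j-1}]$. So $\varphi_j$ has a fixed point in $(a+d_{j-1},a+d_j]$, and all the intervals above lie in $[a,a+d_j]$. Put
\[
\Phi_x=\varphi_{\st V}\circ\varphi_q^{x_q}\circ\dots\circ\varphi_1^{x_1}.
\]
By induction on $j$, the intervals $\Phi_x([a,a+d_0])$, $x\in\mathbb N_{>0}^q$, are pairwise disjoint. They all end by time $a+d_q+u/4+4\varepsilon<1.01$.

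\lead{Conclusion.}
Consider the carriers that reach $\st H_1$ at time $s$. A fraction $2^{-|x|}$ of them has visit vector $x$, and this fraction leaves $\st V$ at time $\Phi_x(s)$. By~\eqref{eq:window}, for $t\leq1.01$, the total score leaving $\st V$ during $[0,t]$ is
\[
\Sigma(t)=\zeta\sum_x4^{-|x|}\,Q(\lambda,x)\cdot\operatorname{length}\{s\in[a,a+d_0]\mid\Phi_x(s)\leq t\}.
\]
During $[0,t]$, station $\st R$ receives $(t+\Sigma(t))/2$, and $\st E$ receives $t-Z_{\st R}(t)$.

\noindent$\bullet$ If $\lambda\notin U$, then $\Sigma$ is nonincreasing. So $\st R$ stays empty and $\st E$ works at full rate.

\noindent$\bullet$ If $\lambda\in U$, choose $x$ with $Q(\lambda,x)>0$. By disjointness, $\Sigma$ increases strictly on $\Phi_x([a,a+d_0])$. So $Z_{\st R}(t)>0$ for some $t<1.01$, and $\st E$ has served less than $t$ during $[0,t]$.
\end{proof}

\section{An oscillator with prescribed gain}
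\label{sec:ring}

\subsection{The network}

The graph of $\net$ is a ring with two side branches:
\begin{gather*}
\st B\to\text{amplifier}\to\st X\to\st Y\to\st C\to\st S\to\st B,\\
\st X\to\text{tester}\to\st C,\qquad\st B\to\st Y'\to\st N\to\st C .
\end{gather*}
No client goes round the ring. What circulates is a pulse, handed at each gate from the driver to the probe.

There are two large integers, $n$ and $L$. We choose $n$ in this section, after the tester. The integer $L$ plays no role in the fluid analysis and is chosen in Section~\ref{sec:chain}. The probes of $\st B$, of the amplifier and of $\st C$ come from outside at rate $1$.

\begin{itemize}
\item \emph{The amplifier.} Put $t_i=n+i/2$ and $\epsilon=1/(20n)$. One probe crosses gates $\st A_1,\dots,\st A_{2n}$ in turn, with load $\epsilon^i$ at $\st A_i$. The driver of $\st A_i$ is a part of the output of $\st B$ that has crossed a shaper of slope $1/t_{i-1}$. Its load is $c_i=(t_i-\epsilon^in)/(t_{i-1}+1)$.
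\item $\st X$ is a shaper of slope $\frac1{40}$, fed by the amplifier. Its output feeds the tester and a shaper $\st Y$ of slope $1/40.4$.
\item $\st Y'$ is a shaper of slope $1/(3n)$, fed by a part of the output of $\st B$. Its clients, called \emph{light}, then cross a plain station $\st N$, where they have load $\frac12$. This station also serves \emph{heavy} clients, which come from outside and then leave. They have mean service time $L^2$ and load $\rho=\frac12-\frac1{6n}$.
\item $\st C$ is a gate driven by $\st Y$, with driver load $0.98$ and probe load $0.01$. It also serves the output of $\st E$ and the light output of $\st N$, which then leave. The means are such that each of these two \emph{side streams} brings work at rate $\frac1{400}$ when its source serves it at full rate. So side work arrives at rate at most $\frac1{200}$, and the light stream has load $\frac1{800}$ at $\st C$.
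\item $\st S$ is a shaper of slope $2/n$, fed by the output of $\st C$.
\item $\st B$ is a gate driven by $\st S$, of total load $n/(n+1)$. Its driver load $c_{\st B}$ is defined by
\[
\frac n{n+1}+\frac{2c_{\st B}}n=1+\kappa,\qquad\kappa=\frac2{nW_0},\qquad W_0=0.7275\,n+\frac1{2400}.
\]
Thus $\kappa\leq4/n^2$, and $c_{\st B}$ is close to $\frac12$.
\end{itemize}

The probe enters $\st A_i$ with speed at most $\epsilon^{1-i}$, so it brings work at rate at most $\epsilon$. Since $1-c_i=(\frac12+\epsilon^in)/(t_{i-1}+1)$, we have
\begin{equation}
\label{eq:ci}
1-\tfrac1n\leq c_i\leq c_i+\epsilon\leq1-\tfrac1{7n}.
\end{equation}
All data are rational and all loads are less than $1$.

Station $\st B$ receives work at rate at most $1+\kappa$, with equality while $\st S$ is non-empty. Let $\pi$ be the share of the probe in the work received at such times.

\begin{definition}
The content of $\st B$ is \emph{homogeneous} if the probe accounts for a share $\pi$ of the work of each of its prefixes. A fluid solution is \emph{primed with charge $w\geq0$} at time $t$ if $\st B$ is homogeneous with workload $w$ and all other stations are empty.
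\end{definition}

While $\st B$ serves homogeneous content, its output has speed $1/(1+\kappa)$ and is calm.

\subsection{One cycle}

\begin{lemma}
\label{lem:amplifier}
Suppose that the amplifier and $\st X$ start empty, and that the amplifier is fed with a pulse of size $1$ and slope $1/n$ at time $0$. Then $\st X$ outputs a pulse of size $n$ and slope $\frac1{40}$ at time $2n$. The gate $\st A_{2n}$ is non-empty on $(0,2n]$, and the amplifier is empty from time $5.5n$ on.
\end{lemma}
\begin{proof}
By~\eqref{eq:ci}, the gates are empty up to time $0$. The driver of $\st A_i$ has burst $[0,t_{i-1}]$. Assume that the probe enters $\st A_i$ with speed $n/t_{i-1}$ on this interval, which is true for $i=1$. By the choice of $c_i$, work then arrives at rate $t_i/t_{i-1}$. So the workload at time $t_{i-1}$ is $\frac12$, and the probe leaves with speed $n/t_i$ on $[0,t_i]$. By induction, the output lag $\delta$ of the amplifier increases to $\delta(2n)=n$.

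After $t_{i-1}$, the workload of $\st A_i$ decreases at a rate between $\frac1{7n}$ and $\frac1n$ until it vanishes. This takes between $n/2$ and $3.5n$ time units. In particular $\delta$ is nonincreasing after $2n$ and null after $5.5n$.

Probe fluid entering at time $n+v$, with $0\leq v\leq n/2$, meets every gate in this decreasing phase. It therefore comes out at a time $2n+v'$ with $v'\leq(1-\frac1{7n})^{2n}v\leq0.8v$, and $\delta(2n+v')=n-(v-v')$. Hence, for all $v'\geq0$,
\[
\delta(2n+v')\leq\max(n-v'/4,\ 0.9n).
\]
For $v'\leq3.5n$ this is at most $n-v'/40$. We conclude by~\eqref{eq:shaper}.
\end{proof}

Let $\net^\circ$ be $\net_\lambda$ with the station $\st N$ removed. In $\net^\circ$, the light side stream of $\st C$ is an arbitrary external input that brings work at rate at most $\frac1{400}$.

\begin{proposition}
\label{prop:cycle}
There is $K_1$, independent of $n$ and $\lambda$, such that the following holds for large $n$. Start $\net^\circ$ primed with charge $w>0$. Put $t_b=(2n+1)w$ and $t_e=t_b+40.4nw$, and let
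\[
W=0.576\,nw+(\text{side work reaching $\st C$ during }[t_b,t_e]).
\]
\begin{enumerate}
\item The fluid solution is unique up to time $\bar\sigma=t_e+W+nW/2$. At that time it is primed with charge $W/W_0\in[w/2,2w]$.
\item The output of $\st X$ is a pulse with burst $[t_b,t_b+40nw]$. The output of $\st Y'$ has speed $1+\frac1{3n}$ on $[w,w+3nw]$, has speed $1$ from then until $t_e$, and is calm at all other times.
\item On $[K_1nw,\bar\sigma)$, exactly the stations $\st S$ and $\st B$ are non-empty.
\item At every time in $[0,\bar\sigma]$, one of $\st B$, $\st A_{2n}$, $\st C$ has workload at least $hw$, where $h>0$ depends only on $n$.
\end{enumerate}
In $\net_\lambda$ itself, a fluid solution primed with charge $w>0$ is primed with charge $g(\lambda)w$ less than $n^2w/2$ time units later. Here $g(\lambda)=1$ if $\lambda\notin U$, and $\frac12\leq g(\lambda)<1$ if $\lambda\in U$.
\end{proposition}
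\begin{proof}
We exhibit a solution by following the ring. As long as $\st S$ delivers speed $1$, the workload of $\st B$ decreases at rate $1/(n+1)$. So $\st B$ outputs a pulse of size $w$ and slope $1/n$ at time $w$, and is empty at time $(n+1)w$. By Lemma~\ref{lem:amplifier}, $\st X$ outputs a pulse of size $nw$ at time $t_b$. The burst of $\st Y$ is then $[t_b,t_e]$. The behaviour of the tester is given by Lemma~\ref{lem:track}(1).

Outside this burst, $\st C$ receives work at rate at most $0.995$. So it is empty until $t_b>(n+1)w$, which agrees with the assumed speed of $\st S$. During the burst its workload increases, and reaches $0.98nw-0.01(t_e-t_b)$ plus the side work. This is $W$, and $0.576nw\leq W\leq0.778nw$. The workload then decreases to zero at a rate between $\frac1{200}$ and $\frac1{100}$.

Hence the output lag of $\st C$ rises to $W$ at time $t_e+W$, and then falls to zero at rate at least $\frac1{200}>\frac2n$. So $\st S$ outputs a pulse with burst $[t_e+W,\bar\sigma]$. Station $\st B$ stays empty until this burst, and is then filled homogeneously up to $\kappa nW/2=W/W_0$. Meanwhile its output is calm. The amplifier and $\st Y'$ are already empty, so they remain so and the output of $\st X$ is unaffected.

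The stations $\st X$, $\st Y$, $\st C$ are empty by time $200nw$. By Lemma~\ref{lem:forget}, the tester is empty by a time $O(nw)$, with a constant independent of $n$. For large $n$ this is before $\bar\sigma\geq n^2w/4$. We have constructed a solution with the behaviour stated in items 1--3.

Station $\st B$ is non-empty before $(n+1)w$ and after $t_e+W$. Station $\st A_{2n}$ is non-empty from $w$ until after $t_b$, and $\st C$ from $t_b$ until after $t_e+W$. The bounds on the rates above give item~4. These three stations lie on all cycles of $\net^\circ$. So Lemma~\ref{lem:track}(2), with $\xi=0$, gives uniqueness.

A solution of $\net_\lambda$ restricts to a solution of $\net^\circ$. By item~2, station $\st N$ receives work at rate at most $\frac12(1+\frac1{3n})+\rho=1$, so it stays empty. During $[t_b,t_e]$ the light stream thus brings the work $(40.4n+\frac13)w/800$ to $\st C$. By Proposition~\ref{prop:tester}, rescaled, $\st E$ brings $0.101nw$ if $\lambda\notin U$, and less if $\lambda\in U$. In the first case $W=W_0w$. By scaling, $W/w$ depends only on $\lambda$.
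\end{proof}

\subsection{Arbitrary initial contents}

We must now exclude every other behaviour of the fluid. The idea is that $\st B$ fills much more slowly than the rest of the network empties.

Write $\delta_j$ for the output lag of a shaper or gate $j$. Let $\mu(t)$ be the maximum of the following quantities:
\begin{itemize}
\item $\delta_{\st B}$, the output lags of the shapers fed by $\st B$, and the workloads of $\st N$ and of the $\st A_i$;
\item $1/n$ times each of $\delta_{\st A_{2n}}$, $\delta_{\st X}$, $\delta_{\st Y}$, $\delta_{\st C}$, $W_{\st C}$ and the content of the tester.
\end{itemize}

\begin{lemma}
\label{lem:crude}
There is $K\geq1$, independent of $n$, $L$ and $\lambda$, such that every fluid solution has the following properties. Let $s\leq t$ and suppose that $\delta_{\st B}\leq y$ on $[s,t]$. Then $\mu(t)\leq K(\mu(s)+y)$. If $t-s\geq Kn(\mu(s)+y)$, then $\mu(t)\leq Ky$. If moreover the output of $\st B$ is calm on $[s,t]$, then all stations other than $\st S$ and $\st B$ are empty at time $t$.
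\end{lemma}
\begin{proof}
Suppose that a Lipschitz function $f$ has derivative at most $-\theta$ wherever it exceeds $y'$. Then $f(t)\leq\max(y',f(s)-\theta(t-s))$. We apply this remark layer by layer.

It applies to the output lag of a shaper, with $\theta$ its slope and $y'$ a bound on its input lag. For the shapers fed by $\st B$, $\theta\geq1/(3n)$. Next, consider $\st A_i$ or $\st N$, and let $\delta$ and $c$ be the lag and load of the stream coming from its shaper. The remark applies to its workload plus $c\delta$, with $\theta=1/(7n)$ and $y'$ a bound on $\delta$; for $\st A_i$ this uses~\eqref{eq:ci}. So the quantities of the first group are $O(\mu(s)+y)$ throughout, and $O(y)$ after a time $O(n(\mu(s)+y))$.

While all the $\st A_i$ have workload at most $y'$, the probe crosses them in time at most $2ny'$. Since a lag grows at rate at most $1$, $\delta_{\st A_{2n}}$ grows by at most $2ny'$, and is at most $2ny'$ after a time $2ny'$.

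The same arguments apply to $\st X$, $\st Y$, $W_{\st C}+0.98\delta_{\st Y}$ and $\delta_{\st C}$, now with $\theta\geq\frac1{200}$. Lemma~\ref{lem:forget} applies to the tester, with $\xi$ a bound on $\delta_{\st X}$. So these quantities are $O(n(\mu(s)+y))$ throughout, and $O(ny)$ after a time $O(n(\mu(s)+y))$. The number of layers does not depend on $n$, which gives the first two claims.

If the output of $\st B$ is calm, the shapers that it feeds empty within the same time bound, and their outputs are then calm. Next the $\st A_i$ and $\st N$ empty. From then on $\delta_{\st A_{2n}}=0$, and the previous paragraph applies with the bound $0$.
\end{proof}

\begin{proposition}
\label{prop:flush}
For large $n$ and any $L$, there is $K_0$ such that every fluid solution of $\net_\lambda$ on $[0,K_0|Z(0)|]$ is primed at some time, possibly with charge $0$.
\end{proposition}
\begin{proof}
While $\st B$ is non-empty, $W_{\st B}+c_{\st B}\delta_{\st S}$ decreases at rate $1/(n+1)$. While $\st S$ is non-empty, $\delta_{\st S}$ decreases at rate $2/n$. So, from any time $t$, each of these stations is empty at some time within $O(|Z(t)|)$. Also $|Z|$ grows at most linearly. Hence all the times considered below are $O(|Z(0)|)$.

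Let $(s,s+\ell)$ be a maximal busy period of $\st B$, with $\st B$ empty at $s$. Call it \emph{long} if $\ell\geq n^{3/2}\mu(s)$.

\noindent$\bullet$ \emph{A long period leads to a primed state.}
The first observation gives $c_{\st B}\delta_{\st S}(s)\geq\ell/(n+1)$, so $\delta_{\st S}(s)\geq\ell/n$. Hence $\delta_{\st S}\geq\ell/(2n)$ on $[s,s+\ell/4]$.

Put $v=\ell n^{-1/4}$. On $[s,s+3v]$, both $W_{\st B}$ and $\delta_{\st B}$ are at most $y=3\kappa v\leq12v/n^2$. For large $n$ we have $3v\leq\ell/4$ and $v\geq Kn(\mu(s)+y)$. By Lemma~\ref{lem:crude}, on $[s+v,s+3v]$,
\[
\delta_{\st C}\leq n\mu\leq12Kv/n<\ell/(2n)\leq\delta_{\st S}.
\]
So $\st S$ is non-empty on this interval. On $[s+2v,s+3v]$, the content of $\st B$ is therefore homogeneous and its output is calm. Since $v\geq Kn(Ky+y)$, the last claim of Lemma~\ref{lem:crude} shows that only $\st S$ and $\st B$ are non-empty at time $s+3v$. This persists until $\st S$ empties, and the solution is then primed.

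\noindent$\bullet$ \emph{Without long periods, the network empties.}
Let $s_0$ be the first time at which $\st B$ is empty. We argue up to the start of the first long period, if there is one. In a busy period that starts at $s$ and is not long, $\delta_{\st B}\leq\kappa\ell\leq4n^{-1/2}\mu(s)$. So Lemma~\ref{lem:crude} gives
\[
\sup\mu\leq K\bigl(\mu(s_0)+4n^{-1/2}\sup\mu\bigr).
\]
For large $n$ it follows that $\mu\leq2K\mu(s_0)$ and $\delta_{\st B}\leq\mu(s_0)/(2K)$. By the same lemma, $\mu\leq\mu(s_0)/2$ from time $s_0+2Kn\mu(s_0)$ on. Within a further time $2Kn^{3/2}\mu(s_0)$, station $\st B$ is empty at some time $s_1$.

Iterating, we obtain times $s_i$ that converge to some $s_\infty\leq s_0+O(\mu(s_0))$. At time $s_\infty$, station $\st B$ is empty and $\mu=0$. If $\st S$ is empty too, the solution is primed with charge $0$. Otherwise a busy period of $\st B$ starts at $s_\infty$, and it is long.
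\end{proof}

We now fix $n$, large enough for the above and with $K_1n+5\leq n^2/4$. If $\lambda\in U$, then by Propositions~\ref{prop:cycle} and~\ref{prop:flush} the successive charges and cycle lengths decrease geometrically. So $\net_\lambda$ is fluid stable. If $\lambda\notin U$, there is a periodic solution that never empties, so $\net_\lambda$ is not fluid stable.

\section{Decisiveness and divergence of the Markov chain}
\label{sec:chain}

\subsection{Inside the region}

\begin{proposition}
\label{prop:inside}
If $\lambda\in U$, the chain of $\net_\lambda$ satisfies item 1 of Theorem~\ref{thm:main}, whatever $L$ is.
\end{proposition}
\begin{proof}
Start with $r$ clients. Stop when at most $r/4$ remain, or at time $Kr$, where $K$ is given by fluid stability. By Lemma~\ref{lem:approx}, the first alternative fails with probability $O(1/r)$. The population is at most $r$ plus a Poisson variable of mean $O(r)$. By the Cauchy--Schwarz inequality, the mean population at the stopping time is at most $r/2$ once $r$ is large.

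Iterating, a fixed finite set is reached in mean time at most $2Kr$. Since $\emptyset$ is reachable from every configuration, it is reached in finite mean time and is positive recurrent.

Every configuration reachable from $\emptyset$ is thus visited almost surely. So a target is either reached almost surely or unreachable from $\emptyset$, which gives decisiveness. On these infinitely many configurations, the first condition of divergence forces $f_0\geq1$ and $f_1\geq1$. So the second condition fails.
\end{proof}

\subsection{Outside the region}

When $\lambda\notin U$, the fluid gain is exactly $1$ and the fluctuations decide. This is the purpose of $\st N$. It is critically loaded around time $t_b$, so it then holds a random backlog of order $L\sqrt w$. It releases this backlog into $\st C$ before time $t_e$, which increases the next charge. We show that all other errors are $O(\sqrt w)$, with constants that do not depend on $L$.

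The \emph{charge} $w$ of a configuration is the workload of $\st B$. Its \emph{defect} $e$ is the number of clients outside $\st B$ and $\st N$, plus the maximum over the prefixes of the queue of $\st B$ of
\[
|\,\text{work of the probe clients in the prefix}-\pi\cdot\text{work of the prefix}\,|.
\]
The configuration is \emph{$\eta$-primed} if $e\leq\eta w$ and $W_{\st N}\leq w$.

\begin{lemma}
\label{lem:step}
There are $K\geq1$, $c>0$ and $0<\eta\leq1/(2K)$, independent of $L$ and $\lambda$, and numbers $w_0(L)$, such that the following holds. Let $\lambda\notin U$, and start from an $\eta$-primed configuration with charge $w\geq w_0(L)$ and defect $e$. There are a stopping time $\sigma$, a variable $\xi\geq0$ with $\esp\xi^2\leq Kw$, and events $\Omega$ and $J$ with $\prob(\Omega)\geq1-w^{-2}$ and $\prob(J)\geq\frac14$. On $\Omega$, we have $\xi\leq w^{2/3}$, the path avoids $\emptyset$ up to time $\sigma$, and it is then $\eta$-primed, with a charge $w'$ and a defect $e'$ such that
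\begin{equation}
\label{eq:step}
e'\leq K\xi,\qquad w'\geq w+cL\sqrt w\,\mathbf 1_J-K(e+\xi).
\end{equation}
\end{lemma}
\begin{proof}
Take $\xi\geq\sqrt w$ as in the proof of Lemma~\ref{lem:approx}, for the horizon $n^2w$ and for all classes except the heavy one. Let $\Omega$ be the event that $\xi\leq w^{2/3}$ and that, within this horizon:
\begin{itemize}
\item the service times of the heavy clients arriving in any interval $(s,t]$ add up to at most $(\rho+\frac1{14n})(t-s)+\sqrt w$;
\item the service times of any $i$ consecutive heavy clients add up to within $w^{2/3}$ of $iL^2$.
\end{itemize}
For fixed $L$, the moments of $\xi$ and Chernoff bounds give $\prob(\Omega)\geq1-w^{-2}$ for large $w$. We work on $\Omega$ and put $\Delta=e+\xi$. The constants in $O(\cdot)$ do not depend on $L$, $\lambda$ or $\eta$. By taking $\eta$ small and $w$ large, we can make $\Delta/w$ as small as needed.

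\lead{A reference solution.}
On $(s,t]$, the light output of $\st N$ brings to $\st C$ a work of at most $(t-s)/400+O(\xi)$. So it is within $O(\xi)$ of an admissible external input of $\net^\circ$. The \emph{reference} is the fluid solution of $\net^\circ$ with this input, primed with charge $w$ at time $0$. Let $\bar\sigma$ be the end of its first cycle and $\bar w$ its next charge.

By Proposition~\ref{prop:cycle} and Lemma~\ref{lem:track}(2), the path, restricted to $\net^\circ$, is within $O(\Delta)$ of the reference on $[0,\bar\sigma+w/2]$. In particular it avoids $\emptyset$.

Let $\sigma$ be the first time after $K_1nw$ at which $\st S$ is empty, capped at $n^2w$. In the reference, the content of $\st S$ decreases linearly to zero at $\bar\sigma$, so $\sigma\geq\bar\sigma-O(\Delta)$. After $\bar\sigma$, the reference output of $\st S$ has speed $1$, whereas a non-empty $\st S$ has speed $1+2/n$. So $\sigma\leq\bar\sigma+O(\Delta)$. Hence $w'=\bar w+O(\Delta)$.

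\lead{The new defect.}
On $[K_1nw,\sigma)$, station $\st S$ is non-empty. So the increments of both inputs of $\st B$ are linear up to $O(\xi)$, in the homogeneous proportion. Since $W_{\st B}\leq3w$, all clients present in $\st B$ after time $K_1nw+4w$ arrived during this interval. Thus the prefix term of $e'$ is $O(\xi)$. For the same reason, $\st B$ outputs at most $t-s+O(\xi)$ probe clients in any interval $(s,t]$ between that time and $\sigma$.

Apply Lemma~\ref{lem:forget}, from time $K_1nw+4w$, to the stations other than $\st B$, $\st S$ and $\st N$. We bound the light input of $\st C$ by its peak rate, which keeps the load of $\st C$ below $1$. These stations initially hold $O(\Delta)$ clients. So they hold $O(\xi)$ clients at time $\sigma$, and $e'=O(\xi)$.

\lead{The backlog of $\st N$.}
Let $\widehat W(t)$ be the sum of the actual remaining service times in $\st N$. Then $\widehat W(0)\leq2w$. Let $\Gamma(s,t)$ be the total service time brought to $\st N$ during $(s,t]$, minus $t-s$. We have
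\[
\widehat W(t)=\max\Bigl(\widehat W(0)+\Gamma(0,t),\ \sup_{0\leq s\leq t}\Gamma(s,t)\Bigr).
\]
With the reference output of $\st Y'$ and the mean heavy input, the net input rate of $\st N$ is $0$ on $[w,w+3nw]$ and at most $-\frac1{6n}$ elsewhere.

For $t\in[t_e,\sigma]$, the interval $[w,w+3nw]$ covers at most $\frac1{14}$ of any interval $(s,t]$. Hence $\Gamma(s,t)\leq-(t-s)/(14n)+O(\Delta)$. Since $t/(14n)\geq3w$, we get $\widehat W(t)=O(\Delta)$. So $\st N$ holds $O(\Delta)$ light clients at time $t_e$, and $W_{\st N}(\sigma)=O(\Delta+w^{2/3})$.

Put $u=L\sqrt w$. Let $J$ be the event that the total service time of the heavy clients arriving in $(w,t_b-u]$ exceeds its mean by at least $2u$. This total is a compound Poisson variable of variance $2\rho L^2(2nw-u)\geq nu^2$. By the central limit theorem, $\prob(J)\geq\frac14$ for large $w$.

On $J$ we have $\widehat W(t_b-u)\geq2u-O(\Delta)$. If this error term is at most $u$, all light clients arriving in $(t_b-u,t_b]$ are still present at time $t_b$. Then $\st N$ holds at least $c'u-O(\Delta)$ light clients at time $t_b$, for a constant $c'>0$. If the error term exceeds $u$, this bound holds trivially, after enlarging the constant.

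\lead{The new charge.}
The light output of $\st N$ during $[t_b,t_e]$ is its light input, plus its light content at $t_b$, minus its light content at $t_e$. The input is within $O(\Delta)$ of its value in the fluid cycle of $\net_\lambda$. Since $\lambda\notin U$, station $\st E$ works at full rate on $[t_b,t_e]$ in the reference. So Proposition~\ref{prop:cycle} gives $\bar w\geq w+cu\mathbf 1_J-O(\Delta)$, which proves~\eqref{eq:step}. Finally $w'\geq w/3$, so the bounds on $e'$ and $W_{\st N}(\sigma)$ show that the new configuration is $\eta$-primed.
\end{proof}

\begin{proposition}
\label{prop:escape}
For a suitable $L$ there is $K_2$ such that, for all $\lambda\notin U$, every $\eta$-primed configuration $z$ of charge $w>0$ satisfies $\prob_z(\mathbf F\{\emptyset\})\leq K_2w^{-1/2}$.
\end{proposition}
\begin{proof}
Put $v=w-Ke$, so that $w/2\leq v\leq w$, and define $v'$ likewise. On $\Omega$, inequality~\eqref{eq:step} gives
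\[
v'\geq v+cL\sqrt w\,\mathbf 1_J-2K^2\xi .
\]
For large $w$, both correction terms are at most $v$. Taking square roots,
\[
\sqrt{v'}-\sqrt v\ \geq\ Y:=\tfrac13cL\,\mathbf 1_J-6K^2\xi/\sqrt w .
\]
We have $\esp Y\geq cL/12-6K^{5/2}$. Fix $L$ so that this is at least $3$. The second moment of $Y$ is then bounded by a constant.

Call a cycle \emph{good} if it avoids $\emptyset$ and ends in an $\eta$-primed configuration. Let $\widetilde Y=\min(\sqrt{v'}-\sqrt v,\ cL)$ for a good cycle with $v'\geq v/2$; otherwise say that the cycle \emph{fails}, and let $\widetilde Y=0$. This variable depends only on the path up to time $\sigma$. For large $w$, the cycle does not fail on $\Omega$, and there $Y\leq\widetilde Y\leq cL$. Also $|\widetilde Y|\leq\sqrt w$ always. So, for large $w$, $\widetilde Y$ has mean at least $2$ and a bounded second moment.

Iterate by the strong Markov property, and put $r=\sqrt v/2$. Stop if a cycle fails, or if $\widetilde Y_1+\dots+\widetilde Y_i<i-r$ for some $i$. Before we stop, the value of $\sqrt v$ after $i$ cycles is at least $r+i$. So failures have total probability at most $\sum_i(r+i)^{-4}$. Kolmogorov's maximal inequality for the centred sums, on the ranges $i\leq2^jr$, bounds the probability of the second cause by $\sum_{j\geq0}O(2^{-j}/r)=O(1/r)$. If we never stop, the path avoids $\emptyset$. Small charges are covered by enlarging $K_2$.
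\end{proof}

There are configurations with clients only in $\st B$, bounded defect and arbitrarily large charge. This gives item~3 of Theorem~\ref{thm:main}. They are reachable from $\emptyset$: probe clients enter $\st B$ directly, and driver clients enter it through $\st C$ and $\st S$. So $\emptyset$ is transient. Since $\emptyset$ is reachable from everywhere, all configurations are transient.

These configurations are also reachable from every $s_0\neq\emptyset$ without visiting $\emptyset$. Indeed, let clients leave until the last one is about to do so. Then perform the first arrival of a path from $\emptyset$, and let the old client leave. So the chain is not decisive w.r.t.\ $s_0$ and $\{\emptyset\}$.

\subsection{Divergence}

\begin{lemma}
\label{lem:computable}
If $\lambda\notin U$ is rational, the function $H(z)=\prob_z(\mathbf F\{\emptyset\})$ is computable.
\end{lemma}
\begin{proof}
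Start with $r$ clients. By Lemma~\ref{lem:approx} and Proposition~\ref{prop:flush}, with probability $1-O(1/r)$ the following happens within $O(r)$ steps: either at most $r/2$ clients remain, or the configuration is $\eta$-primed with charge at least a constant times $r$. Here we use that the prefixes of the queue of $\st B$ at time $t$ are the nonnegative vectors $\In^{\st B}(s)-\Out^{\st B}(t)$, $s\leq t$. So closeness to a primed solution bounds the defect.

By Proposition~\ref{prop:escape}, the probability of reaching $\emptyset$ without such a halving is $O(r^{-1/2})$. Summing over successive halvings gives, for every $\ell\geq1$,
\[
\prob_z(\text{at most $\ell$ clients remain within $K|z|$ steps})\geq H(z)-K\ell^{-1/2}.
\]
From at most $\ell$ clients, $\emptyset$ is reached within $K\ell$ steps with probability at least $p=K^{-\ell}$, after enlarging the integer $K$.

Let $\tau$ be the first step at which $\emptyset$ is reached. Put $T_0=0$, $T_{i+1}=T_i+K(|z|+T_i+\ell)$ and $q_i=\prob_z(T_i<\tau<\infty)$. The Markov property at step $T_i$ gives $q_i-q_{i+1}\geq p(q_i-K\ell^{-1/2})$. Hence $q_i\leq K\ell^{-1/2}+(1-p)^i$. So the rational numbers $\prob_z(\tau\leq T_i)$ approximate $H(z)$ with a known error, which can be made arbitrarily small.
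\end{proof}

The probability of visiting $\emptyset$ at some step $\geq t$ is the mean of $H$ at step $t$. It is therefore computable, and it tends to $0$ by transience. From any state of a finite set $A$, the configuration $\emptyset$ is reached with probability bounded below. So the next lemma applies to every finite $A$, which completes item~2 of Theorem~\ref{thm:main}.

\begin{lemma}
\label{lem:divergent}
Consider the chain of a network with rational data, or of its pOCS, and a finite set $A$. Assume that the probability from $z$ of visiting $A$ at a step $\geq t$ is at most a computable $\chi(z,t)$, which tends to $0$ as $t\to\infty$. Then the chain is divergent w.r.t.\ every $s_0$ and $A$.
\end{lemma}
\begin{proof}
The function $\prob_z(\mathbf FA)$ is computable. So we can compute a rational $f_1(z)$ that exceeds it by at most $2^{-|z|}$. Compute increasing integers $\ell_i>i+|s_0|$ with $\chi(s_0,\ell_i-|s_0|)\leq4^{-i-1}$, and put
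\[
S_i=\{z\mid |z|\geq\ell_i,\ f_1(z)\geq2^{-i}\},\qquad f_0(z)=\min\bigl(\{1\}\cup\{2^{-i}\mid z\in S_i\}\bigr).
\]
The function $f_0$ is computable. Reaching $S_i$ takes at least $\ell_i-|s_0|$ steps, and from $S_i$ the set $A$ is reached with probability at least $2^{-i-1}$. So $\prob_{s_0}(\mathbf FS_i)\leq2^{-i-1}$. Summing over the $i$ with $2^{-i}\leq\theta$ gives $\prob_{s_0}(\mathbf F\{f_0\leq\theta\})\leq\theta$.

Finally fix $i$ with $2^{-i}<\theta$. If $f_0(z)\geq\theta$ and $f_1(z)\geq\theta$, then $z\notin S_i$, so $|z|<\ell_i$. There are finitely many such configurations.
\end{proof}

\subsection{The associated channel system}

It remains to add the input channel, which is an M/M/1 queue of load $\frac12$. Start it with $i$ clients with probability $2^{-i-1}$, and start the rest in a configuration $z$. By Burke's theorem~\cite{Burke,Kelly}, the departures of this stationary queue form a Poisson process, and its length at time $t$ is independent of the earlier departures. So the rest of the pOCS evolves exactly as $\net_\lambda$ does from $z$.

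\noindent$\bullet$ Let $\lambda\in U$. The probability that the pOCS is empty at time $t$ is half the corresponding probability for $\net_\lambda$. It therefore has a positive limit that does not depend on $z$. Taking $z=\emptyset$ shows that $\emptyset$ is positive recurrent, with this limit as its stationary probability. Since the limit is the same for every $z$, the configuration $\emptyset$ is reached almost surely from everywhere. We conclude as in Proposition~\ref{prop:inside}.

\noindent$\bullet$ Let $\lambda\notin U$. From $i$ clients in the input channel and $z$ elsewhere, the probability of visiting $\emptyset$ at a time $\geq t$ is at most $2^{i+1}$ times the same probability for $\net_\lambda$. With $i=t=0$ this gives item~3, hence transience and non-decisiveness as before. For rational $\lambda$, it also gives the hypothesis of Lemma~\ref{lem:divergent}, since Poisson tail bounds convert effectively between time and steps.

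This completes the proof of Theorem~\ref{thm:main}.

\section{Conclusion and perspectives}
\label{sec:conclusion}

On a cube of arrival rates, every effectively open set is the stability region of an underloaded FIFO network, and for fluid stability no other set occurs. For our networks with rational rates, a non-empty initial configuration and the target $\{\emptyset\}$, decisiveness and divergence are complementary. Yet there is no CRP algorithm that works for all rates. So complementarity of the two properties does not by itself make a class of models tractable.

Several questions remain. The converse in Proposition~\ref{prop:converse} concerns fluid stability only, and we have not determined which further sets can be regions of positive recurrence. Our networks have many stations, and the parameters that do not vary are tuned exactly. It would be interesting to know whether universality holds with few stations, or when all arrival rates are multiplied by one common factor.

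\section{Appendix}

\begin{proof}[Proof of Lemma~\ref{lem:approx}]
This is the usual argument for fluid limits~\cite{Dai}. Generate the path from independent Poisson processes and from i.i.d.\ sequences of service times and routing choices, one of each per class. Fix a large constant $K$. Consider the largest deviation from the mean of these Poisson processes up to time $Tr$, and of the partial sums of service times and routing indicators up to index $Kr$. Let $\xi$ be a large constant times the sum of $\sqrt r$ and this deviation. Doob's inequality gives the moment bounds, uniformly for bounded arrival rates.

If $\xi\leq r$, no class completes $Kr$ services by time $Tr$. Then (F2) and (F3) hold by the definition of $\xi$. Property (F1) holds with $\tau$ the entry time of the last client served, or with $\tau$ near $-\infty$ if there is none.

For the second claim, let the initial clients enter one time unit apart, and divide time and quantities by $r$. Consider a sequence of rescaled $\xi$-solutions with $r\to\infty$ and $\xi/r\to0$. Their increments satisfy a common Lipschitz bound up to $o(1)$, so a subsequence converges uniformly. Properties (F2) and (F3) pass to the limit. So does (F1), by taking a limit point of the times $\tau$. Hence there is $\eta'>0$ such that, for large $r$, the path is within $\eta r$ of a fluid solution whenever $\xi\leq\eta'r$. Finally $\prob(\xi>\eta'r)=O(1/r)$.
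\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:forget}]
We treat the stations in topological order. Fix a station $j$, of load $\rho_j<1$. Let $v_k$ be the mean total service time that a client of class $k$ has still to receive at $j$, and put $V=\sum_kv_kZ_k$. Then $V\geq W_j$, and $V$ involves only $j$ and earlier stations. By (F2), the increment of $V$ on $(s,t]$ is at most $\rho_j(t-s)+O(\xi)$, minus the work done at $j$.

Suppose that the earlier stations hold at most $y$ from time $t_0$ on. If $j$ is non-empty throughout $(t_0,t)$, then (F3) gives
\[
V(t)\leq V(t_0)-(1-\rho_j)(t-t_0)+O(\xi).
\]
Otherwise, apply the same bound from times at which $j$ is empty and that approach the supremum of such times. This gives $V(t)=O(y+\xi)$.

Use this first with $t_0=0$ and $y=O(|Z(0)|+\xi)$. Then use it with $y=O(\xi)$ and the time $t_0=O(|Z(0)|+\xi)$ given by induction.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:track}]
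Bars refer to the fluid solution, and norms are $\ell^1$ norms. We first consider one station and omit its index. Suppose that, up to time $t$, its initial data and the flows that it receives from elsewhere are within $e\geq\xi$ of the fluid ones. We show that its output is within $O(e)$ of the fluid output.

\lead{A plain station.}
Let $F(s)$ be the work of $\In(s)$. The work of $\Out(s)$ is at most $F(s)$, with equality when the station is empty. By (F3), the work of $\Out(t)$ is within $O(\xi)$ of
\begin{equation}
\label{eq:reflection}
\min\Bigl(t,\ \inf_{0\leq s\leq t}\bigl(F(s)+t-s\bigr)\Bigr).
\end{equation}
So the works of $\Out(t)$ and $\overline{\Out}(t)$ differ by $O(e)$.

Write $\Out(t)=\In(\tau)$ and $\overline{\Out}(t)=\overline{\In}(\bar\tau)$. The first vector is within $e$ of $\overline{\In}(\tau)$. The vectors $\overline{\In}(\tau)$ and $\overline{\In}(\bar\tau)$ are ordered coordinatewise, and their works differ by $O(e)$. Since all means are positive, they are within $O(e)$ of each other.

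\lead{A looping station.}
Formula~\eqref{eq:reflection} holds with $F(s)$ equal to twice the work of the clients that were initially present or came from elsewhere by time $s$. So the total outputs, and hence the total inputs, of the two solutions differ by $O(e)$. As above, $|\overline{\In}(\tau)-\overline{\In}(\bar\tau)|=O(e)$. Moreover (F2) gives
\[
|\In(\tau)-\overline{\In}(\tau)|\leq O(e)+\tfrac12\sup_{[0,t]}|\Out-\overline{\Out}|.
\]
Therefore $\sup_{[0,t]}|\Out-\overline{\Out}|=O(e)$.

\lead{Item 1.}
Treat the stations in topological order. Formula~\eqref{eq:reflection} determines the work done. For a plain station, (F1) then determines the output of each class. For a looping station, (F1) and (F2) form a fixed-point equation for these outputs, which is a contraction of ratio $\frac12$. This gives existence and uniqueness.

\lead{Item 2.}
Suppose that the two solutions are within $e\geq\xi$ up to time $t_0$. We show that they are within $O(e)$ up to time $t_0+h/2$. Let $j$ be a plain station on all cycles with $\overline W_j(t_0)\geq h$.

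If $e$ is below a small constant times $h$, then in both solutions $j$ is busy on $[t_0,t_0+h/2]$ with clients that were present at $t_0$. So the works done differ by $O(e)$, and we may take $\tau,\bar\tau\leq t_0$. The argument for a plain station bounds the error on the output of $j$ by $O(e)$. If $e$ is larger, the same bound holds because outputs grow by $O(h+\xi)$ on this interval.

The graph without $j$ is acyclic, so we can treat the other stations in topological order. Then (F2) bounds the error on all inputs. We conclude after $\lceil2T/h\rceil$ such steps.
\end{proof}

\end{document}
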